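# Exact Risk Exponents in General Multi-User Distributed Computing

Claude

*Autonomous unpublished manuscript*

### What Linear Decoders Achieve When Servers Do or Do Not Know the Topology

**Abstract.** In Khalesi's General Multi-User Distributed Computing (GMUDC) model, each of $N$ servers computes a random fraction $\gamma$ of $L$ subfunctions and sends $T$ real symbols. Users then estimate nonlinear targets in a reproducing-kernel Hilbert space (RKHS). We ask what the servers gain from knowing one another's assignments, when decoders are linear and the subfunction outputs may be arbitrarily dependent. Take the Gaussian kernel, with $L$ at least a large power of $NT$. Without this knowledge, the optimal worst-case risk over the RKHS ball is $N^{-\min\{1,\gamma/(1-\gamma)\}+o(1)}$. With it, the risk over kernel expansions of bounded total weight is $N^{-(r+\theta)+o(1)}$, where the integer $r\ge0$ and $\theta\in[0,1)$ solve
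$$\gamma^{-\theta}(\gamma^{-r}-1)+\theta\,\frac{1-\gamma}{\gamma}=1 .$$
Knowledge of the topology therefore improves the exponent exactly when $\gamma>1/2$, and the improved exponent has a phase transition at every $\gamma=2^{-1/r}$. For the whole RKHS ball, the second law holds for $\gamma\le1/2$ and at every transition point, and we give close bounds in between. Neither exponent depends on $T$.

## I. Introduction

Distributed computation trades the work of each server against communication and accuracy. For linearly separable demands, this trade-off has been studied in detail [2], [3], and learning-theoretic methods now extend coded computing to general real-valued functions [4]. The GMUDC model [1] brings nonlinear demands to the multi-user setting. User $k$ wants $h_k(f_1(x),\dots,f_L(x))$, where $h_k$ lies in an RKHS and each server evaluates only some of the $f_\ell$. The scheme proposed in [1] combines masked random Fourier features with linear decoding.

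A linear decoder can only add up functions of what individual servers see. Its error therefore depends on the interactions among subfunctions, even when every subfunction is computed somewhere. Since all subfunctions share one input, their outputs cannot be assumed independent. We allow any joint law and compare the two design problems of [1].

**P1 (Quenched design).** The encoders are chosen after the random topology is revealed.

**P2 (Annealed design).** Each encoder knows only its own assignment.

Our question is whether the two problems have different rates and, if so, what the rates are.

**Methods and novelties.** For achievability, we expand the optimal residual in the random assignments and interpolate analytically between two consecutive levels of the expansion. For the quenched converse, we construct a signed measure that annihilates every function available to any server. It is built one level at a time by extending holomorphic functions. A separate argument shows that uncoordinated encoders cannot beat $1/N$.

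**Meaning of tightness.** Matching bounds agree up to $N^{\varepsilon}$ for every $\varepsilon>0$. They concern the worst input law and targets, both known to the designer. The hard instances need only polynomially many subfunctions, so coverage failures are exponentially rare in them.

**Comparison with previous work.** The exponent $\min\{1,\gamma/(1-\gamma)\}$ is known from lossy population recovery [7], [8], and our use of the three-lines theorem comes from [6], [7]. The lower bounds there do not apply to our problem, and exponents above one have no counterpart there. Section IV gives details.

**Main Contributions.**

- **The quenched exponent.** We determine it for kernel expansions at every computation budget, and show that it has infinitely many phase transitions.
- **The annealed exponent.** We determine it for the whole RKHS ball at every budget. A one-shot scheme attains it.
- **The value of topology knowledge.** For both classes, we find the exact budget above which the two exponents differ.
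- **A correction.** The $1/(TN)$ rate claimed in [1] for masked features cannot hold uniformly in $L$.

### A. Paper Organization

Section II gives the model. Section III states the theorems, with proof sketches and a worked example. Section IV compares them with earlier results, and Section V concludes. The appendices contain the proofs.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $w_S=(w_\ell)_{\ell\in S}$. Logarithms are natural, and $0^0=1$. Constants $c,C>0$ may depend on the kernel, $\gamma$, $K$, $\Delta$ and $\varepsilon$, but not on $N$, $L$ or $T$.

## II. System Model

There are $K$ users, $N$ servers and $L$ subfunctions with values in an interval $\mathcal I\subseteq\mathbb R$. The vector $w=(f_1(x),\dots,f_L(x))$ has an arbitrary law $\mu$ on $\mathcal I^L$. User $k$ requests the scalar $h_k(w)$.

### A. Problem Formulation

Server $n$ computes the subfunctions in a uniformly random set $\mathcal S_n\subseteq[L]$ of size $\Gamma=\gamma L$. It is linked to a uniformly random set $\mathcal T_n\subseteq[K]$ of size $\Delta=\delta K\ge1$. These sets are independent and together form the *topology*. The server sends $T\ge1$ real measurable functions of $w_{\mathcal S_n}$ to the users in $\mathcal T_n$. We fix $K$, $\Delta$ and $\gamma\in(0,1)$.

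Each user forms an affine combination $\widehat F_k$ of its received symbols. The coefficients are unrestricted and may depend on the topology and the encoders. Some restriction on decoders is necessary: with measurable ones, a Borel injection $\mathbb R^\Gamma\to\mathbb R$ gives zero error in one shot whenever all coordinates are covered.

### B. Risk Criteria and Optimization Problems

For a given topology and encoders, put
$$\mathcal R=\inf_{\text{affine decoders}}\ \frac1K\sum_{k=1}^K\|\widehat F_k-h_k\|_{L^2(\mu)}^2 .$$
Encoders may always depend on $\mu$ and the targets. They are *local* if those of server $n$ otherwise depend only on $n$, $\mathcal S_n$, and a shared random seed independent of the topology and input. For a target class $\mathcal F$, define
$$\textbf{P1:}\quad\mathcal R^{\rm q}(\mathcal F)=\sup_{\mu,\ h_1,\dots,h_K\in\mathcal F}\ \mathbb E\ \inf_{\text{encoders}}\mathcal R,$$
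$$\textbf{P2:}\quad\mathcal R^{\rm a}(\mathcal F)=\sup_{\mu,\ h_1,\dots,h_K\in\mathcal F}\ \inf_{\text{local encoders}}\mathbb E\,\mathcal R .$$
The expectation is over the topology and the seed. Clearly $\mathcal R^{\rm q}\le\mathcal R^{\rm a}$.

## III. Results

### A. Setup and Assumptions

The kernel is $\mathcal K(u,v)=\prod_{\ell}k_0(u_\ell-v_\ell)$, where $k_0$ is real, continuous and positive definite, with $k_0(0)=1$. Set
$$\kappa=\inf_{u,v\in\mathcal I}k_0(u-v),\qquad \beta=\frac{1+\kappa}{1-\kappa},\qquad a=\frac{1-\gamma}{\gamma},$$
and assume $|\kappa|<1$. For a Gaussian kernel with $\mathcal I=\mathbb R$, we have $\kappa=0$ and $\beta=1$.

We consider the unit ball $\mathcal F_{\rm ball}$ of the RKHS and its subset
$$\mathcal F_{\rm exp}=\Big\{\sum_j b_j\,\mathcal K(\cdot,v_j):\ v_j\in\mathcal I^L,\ \sum_j|b_j|\le1\Big\}.$$
Up to scaling, the targets in the worked examples of [1] have this form.

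For integers $r\ge0$ and $\theta\in[0,1]$, define
$$\Theta(r+\theta)=\gamma^{-\theta}(\gamma^{-r}-1)+\theta a,\qquad \Theta^-(r+\theta)=\gamma^{-r}(1+\theta a)-1 .$$
Both functions increase continuously and strictly from $0$ to $\infty$. Define $\alpha$ and $\alpha^-$ by
$$\Theta(\alpha)=\beta=\Theta^-(\alpha^-).\tag{1}$$
They are continuous in $\gamma$. Put $\gamma_r=\big(\frac{1-\kappa}{2}\big)^{1/r}$ for $r\ge1$. Then:

- $\alpha=\alpha^-=\beta\gamma/(1-\gamma)\le1$ for $\gamma\le\gamma_1$;
- $\alpha=\alpha^-=r$ for $\gamma=\gamma_r$;
- $\alpha\ge\alpha^->1$ for $\gamma>\gamma_1$.

### B. Main Results

**Theorem 1 (Quenched risk).** *For every $\varepsilon>0$ there is $C$ such that, for $N\ge C$, $L\ge N^C$ and every $T\ge1$,*
$$N^{-\alpha-\varepsilon}\le\mathcal R^{\rm q}(\mathcal F_{\rm exp})\le N^{-\alpha+\varepsilon},\qquad N^{-\alpha-\varepsilon}\le\mathcal R^{\rm q}(\mathcal F_{\rm ball})\le N^{-\alpha^-+\varepsilon}.$$

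*Remark 1.* At each integer $r\ge1$, the one-sided derivatives of $\Theta$ differ by $a\log(1/\gamma)$. Hence $\alpha$, as a function of $\gamma$, has a corner at every $\gamma_r$. The two bounds for $\mathcal F_{\rm ball}$ match for $\gamma\le\gamma_1$ and at every $\gamma_r$. They do not match strictly between consecutive corners.

**Theorem 2 (Annealed risk).** *Let $\mathcal F$ be $\mathcal F_{\rm exp}$ or $\mathcal F_{\rm ball}$, and let $\alpha^{\rm a}=\min\{1,\beta\gamma/(1-\gamma)\}$. For every $\varepsilon>0$ there is $C$ such that, for $N\ge C$ and $L\ge(NT)^C$,*
$$N^{-\alpha^{\rm a}-\varepsilon}\le\mathcal R^{\rm a}(\mathcal F)\le N^{-\alpha^{\rm a}+\varepsilon}.$$
*If $\gamma>\gamma_1$, then moreover $c/N\le\mathcal R^{\rm a}(\mathcal F)\le C/N$.*

*Remark 2.* Since $\alpha^{\rm a}=\min\{1,\alpha\}$, topology knowledge improves the exponent, for either class, if and only if $\gamma>(1-\kappa)/2$. All upper bounds use a single shot.

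### C. Proof Sketches of Theorems 1 and 2

The optimal quenched residual is a symmetric function of the assignments. Its component depending on $i$ specified servers therefore carries only an $O(N^{-i})$ share of its energy. The risk can be recovered by testing level $r$ or level $r+1$ against a product function. We join these tests by an analytic curve, and (1) is the condition that the curve pass through the target.

For the converse, we use alternating sums over $O(\log N)$ coordinates that no single server holds. Each such sum annihilates every decodable function. We combine the sums so that they cancel as much as possible while retaining the target. This reduces to extending polynomials from unions of subspaces under growth constraints, and the constraints can be met exactly at (1).

In the annealed scheme, the servers working for a user send conditional expectations of one fixed function, and the user adds them. The annealed converse combines Theorem 1 with a $1/N$ bound for local encoders.

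### D. Worked Example

For the Gaussian kernel with unrestricted outputs, the exponents are as follows. Decimals are rounded.

| $\gamma$ | $1/4$ | $1/3$ | $1/2$ | $3/5$ | $2^{-1/2}$ | $3/4$ | $2^{-1/3}$ |
|---|---|---|---|---|---|---|---|
| $\alpha^{\rm a}$ | $1/3$ | $1/2$ | 1 | 1 | 1 | 1 | 1 |
| $\alpha$ | $1/3$ | $1/2$ | 1 | 1.322 | 2 | 2.390 | 3 |
| $\alpha^-$ | $1/3$ | $1/2$ | 1 | 1.300 | 2 | 2.375 | 3 |

The first two corners have simple schemes. Let each output take two distant values, and let $X\subseteq[L]$ be the set of coordinates taking the second. In the limit, a kernel section becomes $h=\mathbf 1\{X=\emptyset\}$. Suppose $m$ servers hold sets $S_n$ that contain each coordinate independently with probability $\gamma$.

At $\gamma=1/2$, the symbol $(-1)^{|X\cap S_n|}$ is unbiased for $h$, as in [5]. Averaging gives risk at most $1/m$.

At $\gamma=2^{-1/2}$, the quantity $Y_{nn'}=(-1)^{|X\cap S_n\cap S_{n'}|}$ is unbiased, and server $n$ can compute it if it knows $S_{n'}$. Its mean given $S_n$ is $Y_n=(1-2\gamma)^{|X\cap S_n|}$. Averaging $Y_n+Y_{n'}-Y_{nn'}$ over pairs cancels all single-server fluctuations and gives risk at most $1/\binom m2$.

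## IV. Comparison

**Masked random features.** With noiseless training and vanishing regularization, the bound derived for masked features in [1, Thm. 2] is $O(1/(TN)+Le^{-cN})$. For $T=N$ and $L$ of order $N^{17}$, this would be $O(N^{-2})$. That scheme has local encoders and linear decoders, so Lemma 4 below gives an instance on which its risk is at least $c/N$. The discrepancy arises in the unbiasedness step of [1]. A masked feature has correlation $\gamma^{-1}\prod_{\ell\in\mathcal S_n}k_0(u_\ell-v_\ell)$, which is not $\mathcal K(u,v)$.

**Population recovery.** In that problem [5]–[8], one estimates the probability of a binary string from independent samples whose coordinates survive with probability $\gamma$. Polyanskiy, Suresh and Wu [7] show that the mean-square exponent is $\min\{1,\gamma/(1-\gamma)\}$. Their estimator yields our annealed upper bound for the particular target of Section III-D, and Lemma 2 extends their argument to an entire RKHS ball.

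Their converse relies on each sample coming from a fresh individual. Here all servers observe the same input, which their observations typically determine. Our converse must instead exclude sums of arbitrary functions chosen after all assignments are known. Theorem 1 shows that this freedom gains nothing in the exponent below $\gamma_1$, and gives arbitrarily large exponents as $\gamma\to1$.

**Gradient coding.** Lemma 4 concerns approximate gradient coding with random assignments [9]. Glasgow and Wootters [10] show that fixed unbiased decoding has error at least inversely proportional to the replication, whereas optimal decoding of designed codes can have exponentially small error. Lemma 4 shows that, for local encoders on many data blocks, the inverse law persists under optimal decoding and with $T$ messages per server.

## V. Conclusion

With linear decoders and many subfunctions, the computation fraction and the number $\kappa$ govern the worst-case GMUDC exponents. Up to $\gamma=(1-\kappa)/2$, local one-shot encoders attain the optimal exponent. Above that value, local encoders remain at $1/N$, while topology-aware encoders continue to improve.

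### Future Research Directions

- **The ball between corners.** Its quenched exponent is confined to $[\alpha^-,\alpha]$, but we have not determined it.
- **Designed topologies.** Our converses concern random assignments, and optimized ones may do better.
- **Learned designs.** We assume that $\mu$ and the targets are known, and do not account for training samples.

## Appendix A. Proof of Theorem 1 and Theorem 2

Let $V_S\subseteq L^2(\mu)$ be the subspace of functions of $w_S$, and let $P_S$ be the orthogonal projection onto it. A *Bernoulli($p$) mask* contains each coordinate independently with probability $p$. For independent Bernoulli($\gamma$) masks $S_1,\dots,S_m$, put
$$\mathcal E_m=\mathbb E\operatorname{dist}^2(h,\ V_{S_1}+\dots+V_{S_m}).$$
We use four lemmas. The first two hold for every $L$ and $\mu$.

**Lemma 1.** *Write $\alpha=r+\theta$ with $r=\lfloor\alpha\rfloor$. For $h\in\mathcal F_{\rm exp}$ and $m>r$,*
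$$\mathcal E_m\le\binom mr^{-(1-\theta)}\binom m{r+1}^{-\theta}.\tag{2}$$

**Lemma 2.** *Let $h\in\mathcal F_{\rm ball}$.*

*(a) Inequality (2) holds with $\alpha^-$ in place of $\alpha$.*

*(b) For each $m$ there is $g\in L^2(\mu)$, not depending on the masks, with $\mathbb E\|h-\sum_{n\le m}P_{S_n}g\|^2\le m^{-\alpha^{\rm a}}$.*

**Lemma 3.** *For every $\varepsilon>0$ there is $C$ such that, for $N\ge C$ and $L\ge N^C$, some finitely supported $\mu$ and some $h=\mathcal K(\cdot,v)$ satisfy $\mathcal E_N\ge N^{-\alpha-\varepsilon}$.*

**Lemma 4.** *If $L\ge C(NT)^8$, then $\mathcal R^{\rm a}(\mathcal F_{\rm exp})\ge c/N$.*

To pass to Bernoulli masks, fix $\gamma'\ne\gamma$ close to $\gamma$. For each server, draw a $\mathrm{Bin}(L,\gamma')$ size, and let $S_n$ be a uniformly random subset or superset of $\mathcal S_n$ of that size. The $S_n$ are independent Bernoulli($\gamma'$) masks. Except with probability $Ne^{-2(\gamma-\gamma')^2L}$, all are subsets if $\gamma'<\gamma$, and all are supersets if $\gamma'>\gamma$. Since $|h|\le1$, an exceptional event changes the expected risk by at most its probability.

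*Achievability.* Take $\gamma'<\gamma$, and reserve server $n$ for the user $k\equiv n\pmod K$. Except with probability $Ce^{-cN}$, every user is linked to at least $m=\lfloor\delta N/(2K)\rfloor$ of its reserved servers. It uses the first $m$ of them, a choice independent of the masks.

In P1, these servers send the summands of a nearly best approximation, and Lemmas 1 and 2(a) apply. In P2, each reserved server generates $S_n$ from $\mathcal S_n$ and the seed. It sends the function $P_{S_n}g$ of Lemma 2(b) for its user, or zero if $S_n\not\subseteq\mathcal S_n$. Continuity of the exponents in $\gamma$ gives the upper bounds. If $\gamma>\gamma_1$, choosing $\gamma'>\gamma_1$ gives $C/N$.

*Converse.* Take $\gamma'>\gamma$, and give all users the target of Lemma 3. Outside the exceptional event, every estimate lies in $\sum_nV_{S_n}$, whatever $T$ is. Continuity gives the lower bounds of Theorem 1. Those of Theorem 2 follow from $\mathcal R^{\rm a}\ge\mathcal R^{\rm q}$ and Lemma 4. ∎

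## Appendix B. Proof of Lemma 1

**The residual.** Let $\phi$ be the projection of $h$ onto $(\sum_nV_{S_n})^\perp$. It is symmetric in the masks. With $\mathbb E_n$ denoting averaging over $S_n$, its Hoeffding components are
$$\phi_i=\prod_{n\le i}(I-\mathbb E_n)\,\mathbb E[\phi\mid S_1,\dots,S_i].$$
They satisfy
$$\langle h,\phi_0\rangle=\mathcal E_m,\qquad \mathbb E\|\phi_i\|^2\le\mathcal E_m\Big/\binom mi,\qquad \phi_i+\phi_{i+1}\perp V_{S_{i+1}}.\tag{3}$$
The first relation follows from $\langle h,\phi\rangle=\|\phi\|^2$. The second follows from the orthogonal decomposition $\mathbb E\|\phi\|^2=\sum_i\binom mi\mathbb E\|\phi_i\|^2$. For the third, note that
$$\phi_i+\phi_{i+1}=\prod_{n\le i}(I-\mathbb E_n)\,\mathbb E[\phi\mid S_1,\dots,S_{i+1}]$$
is a linear combination of residuals that share the mask $S_{i+1}$.

**Pattern spaces.** Let $\mathcal Y_i$ be the space of complex functions of $i$ independent Bernoulli($\gamma$) bits $c_1,\dots,c_i$, with the $L^2$ norm. Thus $\mathcal Y_0=\mathbb C$. Write $\bar y$ for the mean of $y$, and let $\mathcal B_i=\{y\in\mathcal Y_i:\|1-y\|\le1\}$. When $\bar y\ne0$,
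$$y\in\mathcal B_i\iff \|y\|^2/|\bar y|^2\le\operatorname{Re}(2/\bar y).\tag{4}$$
The *pattern* of coordinate $\ell$ is $c(\ell)=(\mathbf 1\{\ell\in S_n\})_{n\le i}$. Different coordinates have independent patterns.

**Product tests.** Since $\sqrt{\mathcal E_m}$ is a seminorm in $h$, we may assume $h=\mathcal K(\cdot,v)$. Write
$$k_0(w_\ell-v_\ell)=1-(1-\kappa)\pi_\ell,\qquad \pi_\ell=\pi(w_\ell,v_\ell)\in[0,1].$$
For $y\in\mathcal Y_i$, define
$$g_y(w)=\prod_\ell\big(1-\pi_\ell\,y(c(\ell))\big),\qquad G_i(y)=\mathbb E\int\phi_i\,g_y\,d\mu .$$
Each $G_i$ is a polynomial, and $G_0(1-\kappa)=\mathcal E_m$.

If $y\in\mathcal B_i$, convexity gives $\|1-\pi_\ell y\|\le1$, so $\mathbb E|g_y(w)|^2\le1$ for every $w$. By (3) and Cauchy–Schwarz,
$$|G_i(y)|^2\le\mathcal E_m\Big/\binom mi\qquad(y\in\mathcal B_i).\tag{5}$$
Put $y^+=y\,c_{i+1}/\gamma\in\mathcal Y_{i+1}$. The function $g_{y^+}$ depends on $w$ only through $w_{S_{i+1}}$, and $\mathbb E_{i+1}g_{y^+}=g_y$. The last relation in (3) therefore gives
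$$G_{i+1}(y^+)=-G_i(y).\tag{6}$$

**Interpolation.** Set $t_0=\gamma^{-\theta}(\gamma^{-r}-1)$, so that $\beta=t_0+\theta a$. Let $x=\gamma^{-r}c_1\cdots c_r$. For $0\le\operatorname{Re}s\le1$, define
$$y_s=\frac{2}{1+t_0+as}\Big(1+\gamma^{(s-\theta)/2}(x-1)\Big)\in\mathcal Y_r .$$
This curve is bounded and holomorphic. Since $\bar x=1$ and $\|x-1\|^2=\gamma^{-r}-1$,
$$\|y_s\|^2/|\bar y_s|^2=1+t_0\gamma^{\operatorname{Re}s}.$$
By (4), $y_s\in\mathcal B_r$ when $\operatorname{Re}s=0$. When $\operatorname{Re}s=1$, the corresponding ratio for $y_s^+$ is $(1+t_0\gamma)/\gamma=1+t_0+a$, so $y_s^+\in\mathcal B_{r+1}$.

Finally, $y_\theta=(1-\kappa)x$, so (6) gives $|G_r(y_\theta)|=\mathcal E_m$. Apply Hadamard's three-lines theorem to $G_r(y_s)$, using (5) and (6) on the two boundary lines. It yields
$$\mathcal E_m^2\le\mathcal E_m\binom mr^{-(1-\theta)}\binom m{r+1}^{-\theta}.\qquad∎$$

## Appendix C. Proof of Lemma 2

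For real $\psi\in L^2(\mu)$, let $f(p)=\mathbb E\|P_S\psi\|^2$, where $S$ is a Bernoulli($p$) mask. Suppose $0<p_1<p_0\le1$, $\theta\in[0,1]$, and $(1-\theta)/p_0+\theta/p_1\le1+\beta$. We claim that
$$\langle h,\psi\rangle^2\le f(p_0)^{1-\theta}f(p_1)^\theta .\tag{7}$$
Consider the polynomial
$$\Phi(b)=\iint\prod_\ell\big(1-b\,\pi(u_\ell,v_\ell)\big)\psi(u)\psi(v)\,d\mu(u)\,d\mu(v).$$
The reproducing property gives $\langle h,\psi\rangle^2\le\Phi(1-\kappa)$. Also,
$$\prod_\ell(1-b\pi_\ell)=\mathbb E\prod_{\ell\in S}(1-b\pi_\ell/p).$$
If $\operatorname{Re}(2/b)\ge1/p$, then $|1-b/p|\le1$. The product on the right then has modulus at most one, and it depends only on $(u_S,v_S)$. Hence
$$|\Phi(b)|\le\mathbb E\|P_S\psi\|_{L^1(\mu)}^2\le f(p).$$
The three-lines theorem, applied along $2/b(s)=1+\beta+(s-\theta)(1/p_1-1/p_0)$, proves (7).

*(a)* Take $\psi=\phi_0$. The set $S=S_1\cap\dots\cap S_i$ is a Bernoulli($\gamma^i$) mask, and (3) implies $P_S\phi_0=(-1)^iP_S\phi_i$. Thus $f(\gamma^i)\le\mathcal E_m/\binom mi$. Write $\alpha^-=r+\theta$ and apply (7) with $p_0=\gamma^r$ and $p_1=\gamma^{r+1}$. The left side is $\mathcal E_m^2$, and (2) follows.

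*(b)* Let $\bar P=\mathbb EP_{S_1}$ and $g=(I+m\bar P)^{-1}h$. The sum $\sum_nP_{S_n}g$ has mean $h-g$ and variance at most $m\langle g,\bar Pg\rangle$. Its risk is therefore at most
$$\|g\|^2+m\langle g,\bar Pg\rangle=\langle h,g\rangle .$$
Apply (7) with $\psi=g$, $p_0=1$, $p_1=\gamma$ and $\theta=\alpha^{\rm a}$. This gives
$$\langle h,g\rangle^2\le\|g\|^{2(1-\theta)}\langle g,\bar Pg\rangle^\theta\le m^{-\theta}\langle h,g\rangle.\qquad∎$$

## Appendix D. Proof of Lemma 3

We need the following extension principle. It is a form of a known result [13], [14], and we include the standard argument.

**Lemma 5.** *Let $Q$ be continuous and plurisubharmonic on $\mathbb C^d$, positive away from $0$, with $Q(\lambda y)=|\lambda|^2Q(y)$. Let $Y$ be a finite union of linear subspaces, and let $\varepsilon>0$. There is $C=C(Q,Y,\varepsilon)$ with the following property for every $J$. If $f$ is a homogeneous polynomial of degree $J$ with $|f|^2\le Q^J$ on $Y$, then some homogeneous polynomial $F$ of degree $J$ equals $f$ on $Y$ and satisfies $|F|^2\le C(e^\varepsilon Q)^J$ everywhere.*

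*Proof.* The domain $\Omega=\{Q<1\}$ is bounded, balanced and pseudoconvex. By Cartan's Theorem B, every holomorphic function on $Y\cap\Omega$ extends to $\Omega$. Both function spaces are Fréchet under locally uniform convergence [15]. By the open mapping theorem, every holomorphic function bounded by one on $Y\cap\Omega$ has an extension bounded by a fixed constant on the compact set $\{Q\le e^{-\varepsilon}\}$. Let $G$ be such an extension of $f$, and take
$$F(y)=\frac1{2\pi}\int_0^{2\pi}G(e^{\mathrm it}y)e^{-\mathrm iJt}\,dt .$$
This is the degree-$J$ part of $G$. It equals $f$ on $Y$, and homogeneity gives the bound. ∎

We keep $r,\theta,t_0,\mathcal Y_i,\mathcal B_i$ from Appendix B. In $\mathcal Y_i$, let $\mathsf E_n$ denote averaging over bit $n$, and put
$$H_n=\{y:\ y=0\text{ when }c_n=0\},\qquad Z_n=\{y:\ y\text{ does not depend on }c_n\}.$$
For $y\in H_n$, we regard $\mathsf E_ny$ as an element of $\mathcal Y_{i-1}$. It has the same mean as $y$, and $\|y\|^2=\|\mathsf E_ny\|^2/\gamma$.

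**Step 1: Growth weights.** For $\Lambda>0$, set
$$\eta=\Lambda t_0,\qquad \varrho=\Lambda a+\eta\log(1/\gamma).$$
Fix $\Lambda$ so small that $\Lambda a\le\frac12$ and $\varrho\le\frac12\log(1/\gamma)$. In particular, $\eta\le\frac12$. For $t\ge0$, define
$$\tau(t)=t/\gamma+a,\qquad u_d(t)=d\log(e\Lambda t/d),\qquad u(t)=\max_{\eta\le d\le1}u_d(t),$$
with $u_0=0$. For $d\in[0,1]$, we have $u_d(t)\le\Lambda t$ and $u_d(1+t)\le\Lambda+\log(1+t)$.

We first check that
$$u(\tau(t))\ge u(t)+\varrho.\tag{8}$$
If $d>\frac12$, then $u_d(\tau(t))\ge u_d(t)+\frac12\log(1/\gamma)\ge u_d(t)+\varrho$. If $\eta\le d\le\frac12$, then $d+\Lambda a\le1$, and the log-sum inequality gives
$$u_{d+\Lambda a}(t/\gamma+a)\ge u_d(t/\gamma)+u_{\Lambda a}(a)=u_d(t)+d\log(1/\gamma)+\Lambda a\ge u_d(t)+\varrho .$$
This proves (8).

The $j$-th iterate of $\tau$ is $\tau^j(t)=\gamma^{-j}(t+1-\gamma^j)$. Define
$$\varphi_i(t)=\begin{cases}u_\eta(\tau^{r-i}(t))-r\varrho,&0\le i\le r,\\ u(t)-i\varrho,&i>r.\end{cases}$$
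These functions satisfy
$$\varphi_{i+1}(\tau(t))\ge\varphi_i(t),\tag{9}$$
$$\varphi_i(t)+i\varrho\le\min\{\Lambda t,\ \Lambda+\log(1+t)\},\tag{10}$$
$$\varphi_0(0)-\Lambda\beta=-\alpha\varrho.\tag{11}$$
Relation (9) is an equality for $i<r$, and follows from (8) for $i\ge r$. Relation (10) is immediate for $i\ge r$. For $i=r-j$, its left side equals $u_\eta(t+1-\gamma^j)-j\Lambda a$, and we use $1-\gamma^j\le\min\{1,ja\}$. For (11), subtract $\Lambda\beta=\eta+\theta\Lambda a$ from $\varphi_0(0)=\eta-\theta\eta\log(1/\gamma)-r\varrho$.

On $\mathcal Y_i$, put
$$q_i(y)=|\bar y|^2\exp\varphi_i\big(\|y\|^2/|\bar y|^2-1\big).$$
This extends continuously to $\bar y=0$; for $i>r$, note that $e^{u(t)}=e\Lambda t$ when $t\ge1/\Lambda$. It is a supremum of positive multiples of the functions
$$|\bar y|^{2-2d}\big(\gamma^{-j}\|y\|^2-|\bar y|^2\big)^d,\qquad j\ge0,\ 0\le d\le1.$$
These are plurisubharmonic, because the logarithm of a nonnegative Hermitian form is plurisubharmonic. Hence $q_i$ is plurisubharmonic too.

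**Step 2: A scalar multiplier.** Fix $\varepsilon\in(0,\varrho)$. On the disc $|1-b|\le1$, consider
$$A_0(b)=\frac{b}{(b+\varepsilon_0)^2}\exp\Big(-\Lambda\Big(\frac1b-\frac12\Big)\Big),\qquad\varepsilon_0>0.$$
Exponential factors of this kind also underlie the lower bounds in [7]. The function $A_0$ is continuous on the closed disc and holomorphic inside.

By (4) and (10), on $\mathcal B_i$ we have
$$|A_0(\bar y)|^2e^{i\varrho}q_i(y)\le1,\qquad e^{i\varrho}q_i(y)\le4e^\Lambda.$$
Moreover, $|(1-\kappa)A_0(1-\kappa)|^2\to e^{-\Lambda\beta}$ as $\varepsilon_0\to0$.

Choose $\varepsilon_0$ small, then a polynomial $A$ uniformly close to $A_0$, and then a small $\varepsilon_1\in(0,1)$. Put $Q_i(y)=q_i(y)+\varepsilon_1\gamma^i\|y\|^2$. Since $\gamma\le e^{-\varrho}$, these choices ensure, simultaneously for all $i$,
$$|A(\bar y)|^2Q_i(y)\le e^{\varepsilon-i\varrho}\ \text{ on }\mathcal B_i,\qquad |(1-\kappa)A(1-\kappa)|^2\ge e^{-\Lambda\beta-\varepsilon}.\tag{12}$$
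Each $Q_i$ satisfies the hypotheses of Lemma 5. By (9) and (10),
$$Q_i(y)\ge Q_{i-1}(\mathsf E_ny)\ \text{ on }H_n,\qquad Q_i(y)\le(e^\Lambda+1)e^{-i\varrho}\|y\|^2.\tag{13}$$

**Step 3: Compatible polynomials.** For every $J\ge1$, we construct homogeneous polynomials $F_i$ of degree $J$ on $\mathcal Y_i$, invariant under permutations of the bits. We start from $F_0(y)=e^{J\varphi_0(0)/2}y^J$ and require, for $n\le i$,
$$F_i=0\ \text{ on }Z_n,\qquad F_i(y)=-F_{i-1}(\mathsf E_ny)\ \text{ on }H_n,\tag{14}$$
together with
$$|F_i|^2\le C_i\big(e^{\varepsilon(1-2^{-i})}Q_i\big)^J,\tag{15}$$
where $C_i$ does not depend on $J$.

Suppose $F_0,\dots,F_{i-1}$ have been constructed. The prescriptions in (14) agree on pairwise intersections:

- On $H_n\cap H_{n'}$, with $n\ne n'$, both equal $F_{i-2}(\mathsf E_n\mathsf E_{n'}y)$.
- On $H_n\cap Z_{n'}$ and $Z_n\cap Z_{n'}$, with $n\ne n'$, both vanish.
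- On $H_n\cap Z_n=\{0\}$, both vanish.

All these subspaces are coordinate subspaces in the basis $\{\prod_{n\in U}c_n:U\subseteq[i]\}$. The prescriptions therefore glue, monomial by monomial, to one homogeneous polynomial.

By (13) and induction, its squared modulus on their union is at most $C_{i-1}(e^{\varepsilon(1-2^{1-i})}Q_i)^J$. Rescale and apply Lemma 5 with $\varepsilon2^{-i}$, then average over permutations of the bits. This gives $F_i$.

**Step 4: Assembly over all servers.** A homogeneous polynomial of degree $j$ on $\mathcal Y_i$ can be written uniquely as
$$\mathbb E\big[W(c^1,\dots,c^j)\,y(c^1)\cdots y(c^j)\big],$$
where $c^1,\dots,c^j$ are independent patterns and $W$ is symmetric. We call $W$ its *array*. For any polynomial $F$, let $\|F\|_*$ be the sum of the $L^2$ norms of the arrays of its homogeneous parts. If $\deg F\le D$, then
$$\sup_{\|y\|\le1}|F|\le\|F\|_*\le(D+1)^{2^i}\sup_{\|y\|\le1}|F|.\tag{16}$$
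The second inequality holds because the homogeneous parts are orthogonal on the unit sphere, where the degree-$j$ part has mean square $\|W\|^2/\binom{j+2^i-1}{j}$.

Take $J=\lceil\log N/(\varrho-\varepsilon)\rceil$. Then $Ne^{-J\varrho}\le e^{-J\varepsilon}$ and $N\gamma^J\le1$. Let $A_*$ be the sum of the absolute coefficients of $z\mapsto A(1-z)$. Fix an integer $R$, independent of $N$, such that
$$4A_*^2\,e^{\varepsilon}(e^\Lambda+1)\,e^{-R\varepsilon}\le e^{-\alpha\varrho-2\varepsilon}.\tag{17}$$

For $U\subseteq[N]$ with $|U|\le R$, define $F_U(y)=F_{|U|}(\mathbb E[y\mid c_U])$ on $\mathcal Y_N$, and let $W_U$ be its array. This array depends only on the independent blocks $(c_n^1,\dots,c_n^J)$ with $n\in U$. It has mean zero in each of them, because $F_U$ vanishes on $Z_n$. The $W_U$ are therefore orthogonal. By (13), (15) and (16),
$$\|W_U\|^2\le e^{o(J)}\big(e^{\varepsilon}(e^\Lambda+1)e^{-|U|\varrho}\big)^J.\tag{18}$$

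Put $W=\sum_{|U|\le R}W_U$, and let $\mathcal C_n$ be the event $c_n^1=\dots=c_n^J=1$. By (14), $F_{U\cup\{n\}}=-F_U$ on $H_n$ whenever $n\notin U$. By polarization, the corresponding arrays cancel on $\mathcal C_n$. Thus
$$W=\sum_{|U|=R,\ n\notin U}W_U\quad\text{on }\mathcal C_n.$$
The sum on the right is independent of block $n$. Let $\widetilde W$ equal $W$ outside $\bigcup_n\mathcal C_n$ and zero on it. Then (17) and (18) give
$$\|W-\widetilde W\|^2\le N\gamma^JN^R\|W_{[R]}\|^2\le(2A_*)^{-2J}e^{-J(\alpha\varrho+2\varepsilon)+o(J)}.\tag{19}$$
Also, $\|\widetilde W\|\le\|W\|\le e^{O(J)}$.

Let $\widetilde F$ be the polynomial with array $\widetilde W$. For $z\in\mathcal Y_N$, define
$$\Psi(z)=\widetilde F(1-z)A(1-\bar z)^J,\qquad \Psi_U(z)=F_U(1-z)A(1-\bar z)^J.$$
Their degrees are at most $D=J(1+\deg A)$. Write $A(1-\bar z)^J=\sum_sb_s\bar z^{\,s}$, so that $\sum_s|b_s|\le A_*^J$. For $I\subseteq[J]$, put
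$$I_s=I\cup\{J+1,\dots,J+s\},\qquad \widetilde W_I=\mathbb E[\widetilde W\mid c^j,\ j\in I].$$
Expanding the product gives
$$\Psi(z)=\sum_{I,s}(-1)^{|I|}b_s\,\mathbb E\Big[\widetilde W_I\prod_{j\in I_s}z(c^j)\Big].\tag{20}$$
The same expansion holds for $\sum_U\Psi_U$, with $W$ in place of $\widetilde W$. Conditional expectation and symmetrization are contractions, so (19) yields
$$\Big\|\Psi-\sum_U\Psi_U\Big\|_*^2\le e^{-J(\alpha\varrho+2\varepsilon)+o(J)}.$$

By (12), (15) and (16), applied in $\mathcal Y_{|U|}$, we have $\|\Psi_U\|_*^2\le e^{J(2\varepsilon-|U|\varrho)+o(J)}$. Each $\Psi_U$ depends only on $\mathbb E[z\mid c_U]$ and vanishes on $Z_n$ for $n\in U$. In each degree, the arrays for different $U$ are therefore orthogonal. There are at most $N^i\le e^{iJ\varrho}$ sets $U$ of size $i$, so
$$\|\Psi\|_*^2\le e^{2\varepsilon J+o(J)}.\tag{21}$$
At the constant function $z=\kappa$, every $\Psi_U$ with $U\ne\emptyset$ vanishes. By (11) and (12), $|\Psi_\emptyset(\kappa)|^2\ge e^{-J(\alpha\varrho+\varepsilon)}$. Hence, for large $N$,
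$$|\Psi(\kappa)|^2\ge\tfrac14e^{-J(\alpha\varrho+\varepsilon)}.\tag{22}$$

**Step 5: The input law.** Assume first that $k_0(v_0-v_1)=\kappa$ for some $v_0,v_1\in\mathcal I$. Choose a size uniformly from $\{0,\dots,D\}$, and then a uniformly random set $X\subseteq[L]$ of that size. Set $w_\ell=v_1$ on $X$ and $w_\ell=v_0$ elsewhere. This defines $\mu$. The kernel section at $(v_0,\dots,v_0)$ is $h=\kappa^{|X|}$, and the optimal residual has the form
$$\phi(X)=\kappa^{|X|}-\sum_ng_n(X\cap S_n),$$
where the $g_n$ may depend on all masks.

Independently of the masks, draw distinct coordinates $\ell_1,\dots,\ell_D$ uniformly. Their patterns $c^j=c(\ell_j)$ are independent. Write $\phi[I]=\phi(\{\ell_j:j\in I\})$, so that $\mathbb E\,\phi[I]^2\le(D+1)\mathcal E_N$.

If $\widetilde W(c^1,\dots,c^J)\ne0$, every server misses one of $\ell_1,\dots,\ell_J$. Each $g_n$ then cancels in the alternating sum, and
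$$\sum_{I\subseteq[J]}(-1)^{|I|}\phi[I_s]=(1-\kappa)^J\kappa^s.$$
Consequently,
$$\Psi(\kappa)=\sum_{I,s}(-1)^{|I|}b_s\,\mathbb E\big[\widetilde W\,\phi[I_s]\big].\tag{23}$$

In each term, replace $\widetilde W$ by its conditional expectation given the masks and $(\ell_j)_{j\in I_s}$. This leaves the term unchanged. Given only $(\ell_j,c^j)_{j\in I_s}$, the replacement is a U-statistic of order at most $J$, with mean $\widetilde W_I$, in at least $L-D$ independent patterns.

A U-statistic of order $j$ in $n$ samples has variance at most $j/n$ times the second moment of its defining function [11]. Replacing it in turn by $\widetilde W_I$ therefore changes (23) by at most
$$(2A_*)^J\|\widetilde W\|\sqrt{\frac{J}{L-D}}\sqrt{(D+1)\mathcal E_N}\le\sqrt{(D+1)\mathcal E_N},$$
provided $L\ge N^C$ with $C$ large enough.

The function $\mathbb E[\phi[\{1,\dots,j\}]\mid c^1,\dots,c^j]$ is symmetric and has norm at most $\sqrt{(D+1)\mathcal E_N}$. By exchangeability and (20), the modified sum pairs this function with the degree-$j$ array of $\Psi$ and adds over $j$. It follows that
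$$|\Psi(\kappa)|\le(\|\Psi\|_*+1)\sqrt{(D+1)\mathcal E_N}.$$
With (21) and (22), this gives
$$\mathcal E_N\ge e^{-J(\alpha\varrho+3\varepsilon)-o(J)}=N^{-(\alpha\varrho+3\varepsilon)/(\varrho-\varepsilon)-o(1)}.$$
Since $\varrho$ was fixed before $\varepsilon$, the exponent can be made arbitrarily close to $\alpha$.

If the infimum $\kappa$ is not attained, the argument still bounds the error for the function $\kappa^{|X|}$. Kernel sections converge to it uniformly as $k_0(v_0-v_1)\to\kappa$, and the distance to a subspace is 1-Lipschitz. A sufficiently close section therefore retains half the bound. ∎

## Appendix E. Proof of Lemma 4

Fix $v_0,v_1\in\mathcal I$ with $\kappa'=k_0(v_0-v_1)<1$, and encode sets $X$ as above. Let $X=\emptyset$ with probability $1/2$, and otherwise let $X$ be a uniformly random singleton. Every user requests $(\kappa')^{|X|}$. Condition on the seed. In this appendix, norms and inner products on $\mathbb R^L$ use the uniform probability measure.

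For each symbol $z$ of server $n$, the vector $(z(\emptyset)-z(\{\ell\}))_\ell$ is supported on $\mathcal S_n$. These vectors span a space $E_n$ of dimension at most $T$, which depends only on $\mathcal S_n$. A user's residual $\phi$ satisfies
$$\phi(\emptyset)-\phi(\{\ell\})=(1-\kappa')\rho(\ell),\qquad \rho=\mathbf 1-\sum_nx_n,\quad x_n\in E_n .$$
Its risk is at least $(1-\kappa')^2\|\rho\|^2/4$. It suffices to show that, with probability at least $1/2$, every such $\rho$ has $\|\rho\|^2\ge c/N$.

**Two likely events.** Put $\xi_n=\mathbf 1_{\mathcal S_n^c}/(1-\gamma)-\mathbf 1$ and $\Xi=\mathbf 1+\sum_n\xi_n$. Then $\mathbb E\|\Xi\|^2=1+N/a$. With probability at least $3/4$,
$$\|\Xi\|^2\le4(1+N/a).\tag{24}$$

Let $Y_n$ be the span of $\mathbf 1$ and the spaces $E_{n'}$ with $n'\ne n$. It has dimension at most $NT$ and is independent of $\mathcal S_n$. The sets $\{y>t\}$, for $y\in Y_n$ and $t\in\mathbb R$, have VC dimension at most $NT$. There are thus at most $(L+1)^{NT}$ of them [16, Ch. 13].

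Set $M=16N/(1-\gamma)$ and $\nu=1/(24N^2M)$. For a fixed set $B$, Hoeffding's inequality for sampling without replacement [12] gives
$$\mathbb P\big(|\langle\xi_n,\mathbf 1_B\rangle|>\nu\big)\le2e^{-2(1-\gamma)L\nu^2}.$$
If $L\ge C(NT)^8$, a union bound shows that, with probability at least $3/4$,
$$|\langle\xi_n,\mathbf 1_{\{y>t\}}\rangle|\le\nu\qquad\text{for all }n,\ y\in Y_n,\ t\in\mathbb R.\tag{25}$$

**The bound on these events.** Assume (24) and (25). We may also assume $\|\rho\|^2\le1/N$. The vectors $y_n=\rho+x_n$ lie in $Y_n$ and satisfy
$$y_n=\rho\ \text{ on }\mathcal S_n^c,\qquad \sum_ny_n-(N-1)\rho=\mathbf 1 .$$
Let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$, and put $f=\sum_n[y_n]_M-(N-1)[\rho]_M$.

By (25) and Markov's inequality, $\{|y_n|>M\}$ has measure at most $1/((1-\gamma)NM^2)+2\nu$. The set $\{|\rho|>M\}$ has measure at most $1/(NM^2)$. Hence $f=1$ outside a set of measure at most $2/((1-\gamma)M^2)+2N\nu$. Since $|f-1|\le2NM$ everywhere,
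$$\langle\mathbf 1,f\rangle\ge\tfrac34-4N^2M\nu .$$

Integrating (25) over $t\in[-M,M]$ gives $|\langle\xi_n,[y_n]_M\rangle|\le2M\nu$. The vector $\mathbf 1+\xi_n$ is supported on $\mathcal S_n^c$, where $y_n=\rho$. Therefore
$$\langle\mathbf 1,[y_n]_M\rangle\le\langle\mathbf 1+\xi_n,[\rho]_M\rangle+2M\nu.$$
Summing over $n$ yields $\langle\mathbf 1,f\rangle\le\langle\Xi,[\rho]_M\rangle+2NM\nu$.

The two bounds on $\langle\mathbf 1,f\rangle$ give $\langle\Xi,[\rho]_M\rangle\ge\frac34-6N^2M\nu=\frac12$. By Cauchy–Schwarz and (24),
$$\|\rho\|^2\ge\frac1{16(1+N/a)}.\qquad∎$$
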